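# Partially Parallel Boltzmann Machines: the Complexity of their Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential Boltzmann machine maximizes the consensus function, and a fully parallel one maximizes an equally explicit pseudo consensus function. We ask whether a machine operating between these extremes maximizes any function that can be evaluated efficiently. Unless P = PSPACE, the answer is no. For every fixed rate of parallelism strictly between 0 and 1, it is PSPACE-complete to decide whether a machine converges to optimal configurations. This holds even on a strip of bounded width with integer strengths of absolute value at most 50, where the optimum itself is easy to find. We also determine the sign patterns for which parallelism is harmless. Of the two classical applications, the independent set machine is correct at every rate below 1, whereas correctness of the max cut machine is PSPACE-complete.

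*Keywords:* Boltzmann machines, synchronous parallelism, stationary distribution, PSPACE-completeness, frustration.

## 1 Introduction

A Boltzmann machine is a symmetric network of stochastic two-state units [Aarts & Korst, 1989]. If one unit is updated at a time, its low-temperature equilibrium is concentrated on the maxima of the consensus function. If all units are updated at once, a pseudo consensus function takes over this role [Peretto, 1984]. Zwietering & Aarts [1989] consider the intermediate case, in which on average a fraction $\alpha$ of the units is updated. They conjecture that the machine then maximizes a weighted sum of the two functions, the extended consensus function. From this they derive an easily estimated critical fraction below which parallelism should do no harm. Random synchronous updating is still studied for Ising machine hardware [Onizawa & Hanyu, 2026].

Partially parallel annealing goes back to Trouvé [1988], and it has long been known that its limit can miss the optimum. Ferrari, Frigessi & Schonmann [1993] give simple examples of this. They also prove correctness generically for one-dimensional nearest-neighbour models, and for two-dimensional ferromagnets with constant interactions. Alós-Ferrer & Netzer [2010] find the same failure in potential games. If units are selected independently, the tree formula of Freidlin & Wentzell [1984] shows that the support of the limit is the same for all $0<\alpha<1$, so the conjecture cannot hold as stated. Fukushima-Kimura & Sakai [2026] recently used this framework to identify what two other parallel schemes optimize.

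The tree formula, however, ranges over the spanning trees of an exponentially large graph. It leaves the following question unanswered.

*Can the extended consensus function be repaired? Is there any tractable function that a partially parallel Boltzmann machine maximizes?*

We show that there is none unless P = PSPACE. Long-run questions of this complexity are known for systems that can execute a program, such as general graphical games [Fabrikant & Papadimitriou, 2008] and general noisy dynamical systems [Braverman, Rojas & Schneider, 2015]. Here the interactions are symmetric and quadratic, and the equilibrium has a closed form at both extremes. The hardness is created entirely by simultaneous updates.

Section 2 recalls the model and the results that we quote. Section 3 derives some general estimates. Section 4 states and proves the main result. Section 5 gives its consequences, characterizes the harmless sign patterns, and treats the independent set and max cut machines. Section 6 concludes.

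## 2 Boltzmann Machines: Premisses

**Definition 1** A *Boltzmann machine* consists of a set $U$ of $N\ge2$ units, a bias $s_{uu}$ for each unit, and a strength $s_{uv}=s_{vu}$ for each pair of distinct units. Distinct units with $s_{uv}\neq0$ are *neighbours*. Their connection is *excitatory* if $s_{uv}>0$ and *inhibitory* if $s_{uv}<0$. For a configuration $k\in\{0,1\}^U$, the *consensus* and the *field* at $u$ are
$$C_k=\sum_u s_{uu}k(u)+\sum_{\{u,v\},\,u\ne v}s_{uv}k(u)k(v),\qquad h_k(u)=s_{uu}+\sum_{v\ne u}s_{uv}k(v).$$
Changing the state of $u$ adds $\Delta C_k(u)=(1-2k(u))h_k(u)$ to the consensus. Configurations of maximal consensus are *optimal*. The *bandwidth* is the least $d$ such that, in some ordering of $U$, neighbours are at most $d$ places apart.

**Definition 2** In each trial a set $U_s\subseteq U$ is generated with probability $G(U_s)$. Each $u\in U_s$ then changes its state, independently, with probability $1/(1+\exp(-\tau\Delta C_k(u)))$, where $\tau>0$ is the control parameter. We write $P$ for the transition matrix, $q$ for the stationary distribution, and
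$$\varepsilon=e^{-\tau}.$$
All generation probabilities considered below make $P$ irreducible and aperiodic.

**Definition 3** A configuration $k$ is *stable* if $q_k$ does not tend to $0$ as $\tau\to\infty$. A machine is *correct* if all its stable configurations are optimal.

To *complement* a unit $u$ is to substitute $1-k(u)$ for $k(u)$ in the consensus. This reverses the signs of the connections at $u$, alters some biases and adds a constant. The Markov chain is merely relabelled.

**Property 1** Consider a finite irreducible chain $P$ with stationary distribution $q$, and a set $A$ of states.

(i) The flow $\Phi(A)=\sum_{k\in A,\,l\notin A}q_kP_{kl}$ out of $A$ equals the flow into $A$.

(ii) The chain observed only at its visits to $A$ has a stationary distribution proportional to the restriction of $q$ to $A$.

(iii) [Freidlin & Wentzell, 1984] $q_k$ is proportional to $\sum_T\prod_{(l,l')\in T}P_{ll'}$, where $T$ ranges over the spanning trees directed towards $k$.

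**Property 2** [Wrochna, 2018] There is a fixed digraph $D$ for which the following *word problem* is PSPACE-complete. Given two walks $d_1\dots d_n$ and $d'_1\dots d'_n$ in $D$, can the first be transformed into the second by changing one entry at a time, so that every intermediate sequence is a walk?

We may assume that $n\geq2$.

## 3 Partially Parallel Boltzmann Machines

**Definition 4** A machine applies *partial parallelism* if $G(U_s)$ depends only on $|U_s|$ and is positive for $|U_s|=1$ and $|U_s|=2$. We denote the smaller of these two values by $\gamma$, and the probability that a given unit is generated by $\alpha$. Thus $\alpha\ge\gamma$. The special case in which units are generated independently, with $0<\alpha<1$, is called *$\alpha$-parallelism*.

Partial parallelism is assumed from now on.

**Definition 5** The *cost* of unit $u$ in configuration $k$ is $\max\{0,-\Delta C_k(u)\}$. The cost $c(k,l)$ of a transition is the sum of the costs, in $k$, of the units where $k$ and $l$ differ. A *route* is a sequence of transitions, each changing one or two units. Its cost is the sum of their costs.

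**Lemma 1** Suppose there is a route from $k$ to $l$ with $r$ transitions and cost $c$. Then

(i) $q_l\ge(\gamma/4)^r\varepsilon^cq_k$;

(ii) $\Phi(A)\ge(\gamma/4)^r\varepsilon^cq_k$ whenever $k\notin A$ and $l\in A$;

(iii) if $k\ne l$ and every unit has cost at least $\delta$ in $l$, then $\varepsilon^cq_k\le2^N(4/\gamma)^r\varepsilon^\delta q_l$.

**Proof**
A generated unit of cost $t$ changes with a probability between $\varepsilon^t/2$ and $\varepsilon^t$. Hence, for distinct configurations $j,j'$,
$$P_{jj'}\le\varepsilon^{c(j,j')},\tag{1}$$
and $P_{jj'}\ge(\gamma/4)\varepsilon^{c(j,j')}$ if at most two units change. Applying $q_{j'}\ge q_jP_{jj'}$ along the route gives (i). Stopping at the first transition that enters $A$ gives (ii). Part (iii) follows from (ii) with $A=\{l\}$ and from (1). ∎

**Definition 6** Let $V\subseteq U$ be a set of units with positive biases, and put $\|I\|=\sum_{v\in I}s_{vv}$ for $I\subseteq V$. The *core* $I(k)$ consists of those units of $V$ that are on in $k$ while all their neighbours in $U$ are off.

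**Lemma 2** Suppose that, in every configuration $k$, each unit that is off has a cost at least equal to the total bias of its neighbours in $I(k)$. Then
$$c(k,l)\ge\|I(k)\setminus I(l)\|\quad\text{for all }k,l.$$

**Proof**
Let $v\in I(k)\setminus I(l)$. Either $v$ is turned off, which costs exactly $s_{vv}$, or one of its neighbours is turned on. By assumption, the cost of such a neighbour covers all the core units adjacent to it. ∎

The next lemma is needed only in Section 5. It is a form of the weak reversibility principle [Hajek, 1988; Trouvé, 1996], and we include a proof.

**Lemma 3** Let $f$ be a real function on the vertices of a finite connected graph. Let $f(k,l)$ be the maximum, over all paths from $k$ to $l$, of the minimum of $f$ on the path. For each $\tau$ let $Q$ be an irreducible chain on the vertices, with stationary distribution $\pi$. Suppose that $Q_{kl}=O(\varepsilon^{f(k)-f(k,l)})$ for all $k\ne l$ as $\tau\to\infty$, and that this is the exact order for adjacent $k,l$. Then $\pi_k$ is of exact order $\varepsilon^{\max f-f(k)}$.

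**Proof**
List the numbers $\pi_k\varepsilon^{f(k)}$ as $\varphi_1\ge\varphi_2\ge\cdots$, and let $A$ consist of the first $j$ vertices. Let $t$ be the largest value of $\min\{f(k),f(l)\}$ over the edges leaving $A$. Then $f(k,l)\le t$ for every pair separated by $A$. The flow out of $A$ is at least a constant times $\varphi_j\varepsilon^{-t}$, and the flow into $A$ is $O(\varphi_{j+1}\varepsilon^{-t})$. Hence all the $\varphi_j$ have the same order. ∎

## 4 Main Result

**Theorem 1** There are a constant $c_0$ and a polynomial-time algorithm with the following property. Given an instance of the word problem and an integer $M\ge20$, the algorithm produces a Boltzmann machine and two configurations $k^+,k^-$ such that

(i) the bandwidth is at most $c_0$, and all strengths and biases are integers of absolute value at most $2M+10$;

(ii) $k^+$ is the unique optimal configuration, and $C_{k^-}=C_{k^+}-(M-10)$;

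(iii) under any partial parallelism and for every $\tau>0$,
$$q_{k^*}\ge1-(2/\gamma)^{c_0N^2}e^{-\tau},\tag{2}$$
where $k^*=k^+$ for a positive instance and $k^*=k^-$ for a negative one.

The machine consists of layers, which explore the walks, and a latch with a good state $a$ and a bad state $b$. A simultaneous update allows the latch to pass from $a$ to $b$ at cost 9. The way back costs 10, unless the layers can reach the second walk, in which case it costs 8.

### 4.1 The Construction

For $1\le i\le n$, the *layer* $V_i$ contains one unit labelled by each vertex of $D$. It also contains two marked units $\sigma_i$ and $\theta_i$, labelled $d_i$ and $d_i'$. Units $u\in V_i$ and $u'\in V_{i+1}$ are *compatible* if

- their labels form an arc of $D$, and
- $u=\sigma_i$ implies $u'=\sigma_{i+1}$, and $u=\theta_i$ implies $u'=\theta_{i+1}$.

A *word* is a set containing one unit from each layer, with consecutive units compatible. We delete the units that lie in no word and call the remaining set $V$. Apart from the marked units, this is Wrochna's encoding of walks.

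The only word containing $\sigma_1$ is $\sigma=\{\sigma_1,\dots,\sigma_n\}$, and the only word containing $\theta_1$ is $\theta=\{\theta_1,\dots,\theta_n\}$. Two words are *adjacent* if they differ in exactly one layer. Let $K$ be the connected component of $\sigma$. Then
$$\theta\in K\iff\text{the instance is positive}.\tag{3}$$
For the forward implication, read off the labels. For the converse, unmark $\sigma$ from left to right, transform the walk, and mark $\theta$ from right to left.

The unit $\sigma_1$ has bias 6, and all other units of $V$ have bias 5. A connection of strength $-15$ joins any two units of the same layer, and any two incompatible units of consecutive layers. The words are thus the independent subsets of $V$ of size $n$.

The *latch* consists of four further units $x,y,z,m$, whose states we denote by the same letters. The unit $m$ is joined with strength $-15$ to every unit of $V_1\setminus\{\theta_1\}$. Let $\nu$ be the number of these units that are on, and put $J=M+10$. The remaining strengths and biases are specified by the fields
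$$\begin{aligned}
h(x)&=9-My+Jz+10m, & h(z)&=10+J(x+y-2)-10m,\\
h(y)&=-Mx+Jz+10m, & h(m)&=-7+10(x+y-z-1)-15\nu.
\end{aligned}\tag{4}$$
These strengths are symmetric. We distinguish the latch states
$$a=(1,0,0,0),\qquad b=(1,1,1,0).$$
The costs of $x,y,z,m$ are
$$9,\ M,\ M,\ 7+15\nu\quad\text{in }a,\qquad\qquad 19,\ 10,\ 10,\ 7+15\nu\quad\text{in }b.\tag{5}$$

We write $(I,g)$ for the configuration in which $I$ is the set of units of $V$ that are on and $g$ is the state of the latch. Its stationary probability is written $q(I,g)$. We put $k^+=(\sigma,a)$ and $k^-=(\sigma,b)$. Listing the latch first and then the layers in order proves Theorem 1(i).

Cores are taken with respect to $V$. Lemma 2 applies, because a unit with $j\ge1$ neighbours in the core has field at most $6-15j\le-6j$.

**Definition 7** A *rest configuration* is a configuration $(I,g)$ in which $I$ is an inclusion-maximal independent subset of $V$ and $g\in\{a,b\}$.

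In a rest configuration each $v\in I$ has cost $s_{vv}\geq5$, and every other unit has cost at least 7.

**Lemma 4** From every configuration $k$ there is a route of cost 0, consisting of $O(N)$ single changes, to a rest configuration $(I,g)$ with $I\supseteq I(k)$.

**Proof**
We treat the latch first, skipping units that already have the required state. Each change below has cost 0 by (4).

- If $z=1$, turn $x$ and $y$ on, and then turn $m$ off. This gives $b$.
- If $z=0$, first turn $y$ off in case $x=y=1$. Now $x+y\le1$. Turn $m$ off, then $y$ off, then $x$ on. This gives $a$.

Next turn off, one at a time, units of $V$ that have a neighbour on. Finally turn on, one at a time, units of $V$ that have none. No unit of $I(k)$ is affected. ∎

The consensus does not decrease along this route, and it increases strictly on entering a rest configuration. Every optimal configuration is therefore a rest configuration. Moreover,
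$$C_{(I,a)}=\|I\|+9,\qquad C_{(I,b)}=\|I\|+19-M,$$
and $\|I\|\le5n+1$, with equality only for $I=\sigma$. This proves Theorem 1(ii).

### 4.2 The Layers

In the rest of Section 4, $F\lesssim F'$ means that $F\le(2/\gamma)^{cN^2}F'$ for an absolute constant $c$. Such a factor absorbs sums over all pairs of configurations, as well as the factors in Lemma 1 for routes of length $O(N)$.

Let $X$ be a set of words that is closed under adjacency. Let $Y(X)$ be the set of configurations whose core is a word of $X$, or such a word with one unit removed. If $k\in Y(X)$ and $|I(k)\cap I(l)|\ge n-1$, then $l\in Y(X)$. Indeed, $I(l)$ is then either a subset of a word of $X$ or a word adjacent to one. Therefore
$$k\in Y(X),\ l\notin Y(X)\ \Longrightarrow\ |I(k)\setminus I(l)|\ge\begin{cases}2&\text{if }I(k)\text{ is a word},\\1&\text{otherwise}.\end{cases}\tag{6}$$

**Lemma 5**

(i) $\Phi(Y(X))\lesssim\varepsilon^{10}$.

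(ii) $q_k\lesssim\varepsilon^5$, unless $k=(w,g)$ with $w$ a word and $g\in\{a,b\}$.

**Proof**
If $k$ is not a rest configuration, then $q_k\lesssim\varepsilon^5$ by Lemma 4 and Lemma 1(iii).

(i) Consider a transition that leaves $Y(X)$ from $k$. If $I(k)$ is a word, its cost is at least 10, by (6) and Lemma 2. Otherwise its cost is at least 5, and $k$ is not a rest configuration because its core is not maximal. In both cases (1) bounds the flow by $\lesssim\varepsilon^{10}$.

(ii) It remains to treat a rest configuration $(I,g)$ in which $I$ is not a word. Let $V_i$ be the first layer that $I$ misses. Choose $v\in V_i$ compatible with the unit of $I$ in $V_{i-1}$, or arbitrarily if $i=1$. This is possible because every unit lies in a word.

By maximality, $v$ has a neighbour in $I$. The only candidate is the unit of $I$ in $V_{i+1}$. Turn that unit off at cost 5, turn $v$ on, and extend to a maximal independent set $I'$ at no further cost. Then $I'$ meets $V_1,\dots,V_i$, and Lemma 1(iii) with $c=\delta=5$ gives
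$$q(I,g)\le(2/\gamma)^{O(N)}q(I',g).$$

At most $n$ such rounds lead to a word. Let $(I'',g)$ be the configuration from which the last round starts, so that $q(I,g)\lesssim q(I'',g)$. Take $X$ to be the set of all words. The last round enters $Y(X)$ from outside, at cost 5. By Lemma 1(ii) and part (i), $\varepsilon^5q(I'',g)\lesssim\varepsilon^{10}$. ∎

Paths in $K$ may be exponentially long, so we cannot afford to lose a factor at each step. The next lemma avoids this loss by using the symmetry of $G$.

**Lemma 6** Fix $g\in\{a,b\}$. Put $\varphi(\sigma)=\varepsilon\,q(\sigma,g)$, and $\varphi(w)=q(w,g)$ for $w\in K\setminus\{\sigma\}$. Then
$$\max_K\varphi-\min_K\varphi\lesssim\varepsilon\max_K\varphi.$$

**Proof**
Let $\hat P$ be the chain observed on $\{(w,g):w\in K\}$. For adjacent words, let $\rho(w,w')$ be the reciprocal of the number of words containing $w\cap w'$. Put $\rho(w,w')=0$ for other pairs. Let $\lambda(\sigma)=\varepsilon$, and $\lambda(w)=1$ for $w\ne\sigma$. We claim that
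$$\bigl|\hat P_{ww'}-\alpha\varepsilon^5\lambda(w)\rho(w,w')\bigr|\lesssim\varepsilon^7\qquad(w\ne w').\tag{7}$$

Consider a trial from $(w,g)$. The probability that a given $v\in w$ changes, and nothing else does, is $\alpha\varepsilon^{s_{vv}}+O(N\varepsilon^{10})$. Every other kind of change costs at least 7.

Suppose that $v$ alone has been turned off. Let $F$ be the set of units that complete $w\setminus\{v\}$ to a word. Consider the configurations that agree with $(w,g)$ outside $F$. In all of them, every unit outside $F$ has cost at least 5. A unit of $F$ has field at least 5 if no other unit of $F$ is on, and at most $-9$ otherwise. Hence, except with probability at most $N\varepsilon^5$ per trial, the machine obeys the following noiseless rule:

> Units outside $F$ keep their states. A generated unit of $F$ takes state 1 if and only if no other unit of $F$ is on.

Run the noiseless process until exactly one unit of $F$ is on. From any state this happens within $N$ trials with probability at least $\gamma^N$, so the expected duration is at most $N\gamma^{-N}$. The rule, the generation probability and the initial state are invariant under permutations of $F$. The surviving unit is therefore uniformly distributed on $F$. The actual machine deviates from this process with probability at most $N^2\gamma^{-N}\varepsilon^5\lesssim\varepsilon^5$.

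If $w\neq\sigma$, all units of $w$ have bias 5. If $w=\sigma$, then $F=\{v\}$ unless $v=\sigma_1$, which has bias 6. This proves (7).

Now list the values of $\varphi$ as $\varphi_1\ge\varphi_2\ge\cdots$, and let $X$ consist of the first $j$ words. Since $q(w,g)\le\varphi_1/\varepsilon$ and $\rho$ is symmetric, (7) and Property 1(i),(ii) give
$$\alpha\varepsilon^5\sum_{w\in X,\ w'\in K\setminus X}\rho(w,w')\bigl(\varphi(w)-\varphi(w')\bigr)\lesssim\varepsilon^6\varphi_1.$$
All terms of the sum are nonnegative. As $K$ is connected, one of them is at least $(\varphi_j-\varphi_{j+1})/N$. Thus $\varphi_j-\varphi_{j+1}\lesssim\varepsilon\varphi_1$. Summing over the fewer than $2^N$ values of $j$ completes the proof. ∎

The bound (2) is trivial unless $\varepsilon<(2/\gamma)^{-c_0N^2}$. Taking $c_0$ large, we may therefore assume that $\max\varphi\le2\min\varphi$ in Lemma 6. Then
$$\tfrac12\varepsilon\,q(\sigma,g)\le q(w,g)\le2\varepsilon\,q(\sigma,g)\qquad(w\in K\setminus\{\sigma\},\ g\in\{a,b\}).\tag{8}$$

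**Lemma 7** Every configuration $k$ other than $k^+$ and $k^-$ satisfies $q_k\lesssim\varepsilon$.

**Proof**
By Lemma 5(ii) and (8), only the rest configurations $(w,g)$ with a word $w\notin K$ remain. Put
$$S=\{k:\sigma_1\in I(k)\},\qquad Z=S\cup Y(K).$$
Lemma 2 gives $\Phi(S)\lesssim\varepsilon^6$. We show that $\Phi(Z)\lesssim\varepsilon^{11}$. Let $k\in Z$ and $l\notin Z$.

*Case 1: $k\in S$.* Then $\sigma_1\in I(k)\setminus I(l)$. If $I(k)$ is a word, it equals $\sigma$, and (6) gives $c(k,l)\ge11$. Otherwise $q_k\lesssim\varepsilon^5$ and $c(k,l)\ge6$.

*Case 2: $k\in Y(K)\setminus S$.* Lemma 4 leads from $k$ to some $(w',g')$ with $I(k)\subseteq w'\in K$.

If $I(k)$ is a word, then $w'=I(k)\ne\sigma$. Hence $q_k\lesssim\varepsilon$ by Lemma 1(i) and (8), while $c(k,l)\ge10$.

Otherwise $c(k,l)\ge5$ and $q_k\lesssim\varepsilon^6$. The last bound follows from Lemma 1(iii) and (8) if $w'\ne\sigma$, and from Lemma 1(ii) with $A=S$ if $w'=\sigma$.

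In every case $q_kP_{kl}\lesssim\varepsilon^{11}$, as required.

Now let $w\notin K$, so that $(w,g)\notin Z$. Turn off the units of $w$ in $V_1$ and $V_2$, and then turn on $\sigma_1$. This route enters $Z$ at cost 10. By Lemma 1(ii), $\varepsilon^{10}q(w,g)\lesssim\varepsilon^{11}$. ∎

### 4.3 The Latch

**Proof of Theorem 1(iii)**
By Lemma 7, it suffices to show that $q_{k^-}\lesssim\varepsilon$ for a positive instance and $q_{k^+}\lesssim\varepsilon$ for a negative one.

*Positive instance.* Let $A$ be the set of configurations with $(x,y,z)=(1,0,0)$. By (4), each of $x,y,z$ has cost at least 9 throughout $A$. Hence $\Phi(A)\lesssim\varepsilon^9$.

In $(\theta,b)$ we have $\nu=0$, so $m$ can be turned on at cost 7. After that, $z$ and then $y$ can be turned off at cost 0. This route enters $A$. Since $\theta\in K$ by (3), we obtain from (8) and Lemma 1(ii)
$$\varepsilon^8q(\sigma,b)\lesssim\varepsilon^7q(\theta,b)\lesssim\Phi(A)\lesssim\varepsilon^9.$$

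*Negative instance.* Let $A$ be the set of configurations in $Y(K)$ whose latch is in state $b$. A transition out of $A$ is of at least one of three kinds.

- It leaves $Y(K)$. The total flow of this kind is $\lesssim\varepsilon^{10}$ by Lemma 5(i).
- It changes $x$, $y$ or $z$, or it changes $m$ while $\nu\geq1$. By (5) it costs at least 10.
- It changes $m$ while $\nu=0$, at cost at least 7. No word of $K$ contains $\theta_1$, so the core of the starting configuration misses $V_1$. By Lemma 5(ii), that configuration has probability $\lesssim\varepsilon^5$.

Hence $\Phi(A)\lesssim\varepsilon^{10}$.

Starting from $(\sigma,a)$, turn $x$ off at cost 9. Both $x$ and $y$ now have cost 0, so they can be turned on *simultaneously* at no cost. Then turn $z$ on at cost 0. This route ends in $(\sigma,b)\in A$, and so
$$\varepsilon^9q(\sigma,a)\lesssim\Phi(A)\lesssim\varepsilon^{10}.$$
This completes the proof. ∎

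## 5 Implications

We can now answer the question of the introduction.

**Theorem 2** Fix $0<\alpha<1$, and consider machines with integer strengths and biases that apply $\alpha$-parallelism.

(i) It is PSPACE-complete to decide whether a given configuration is stable, and also whether a given machine is correct. Both statements remain true for bounded bandwidth, with strengths and biases in $[-50,50]$.

(ii) Unless P = PSPACE, there is no polynomial-time computable rational-valued function $F(B,k)$ such that, for every machine $B$, all maximizers of $F(B,\cdot)$ are stable.

(iii) At $\tau=1$, with strengths and biases of size $O(N^3)$, it is PSPACE-hard to distinguish $q_k\ge2/3$ from $q_k\le1/3$.

**Proof**
(i) Hardness follows from Theorem 1 with $M=20$, since $k^*$ is the only stable configuration.

For membership, note that under $\alpha$-parallelism $P_{kl}$ has exact order $\varepsilon^{c(k,l)}$ for all $k\ne l$. Let $T_k(\xi)=\sum_T\xi^{c(T)}$, where $T$ ranges over the spanning trees directed towards $k$ and $c(T)$ is the total cost of $T$. By Property 1(iii), the stable configurations are those that minimize the lowest degree occurring in $T_k$.

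By the matrix-tree theorem, $T_k$ is a principal minor of the Laplacian with weights $\xi^{c(l,l')}$. The order of this matrix and the degrees of its entries are at most exponential in the input length, and each coefficient can be computed in polynomial space. Determinants of matrices of univariate integer polynomials can be computed in space polylogarithmic in the length of their dense representation [Borodin, Cook & Pippenger, 1983]. Stability, and hence correctness, can therefore be decided in polynomial space.

(ii) On the machines of Theorem 1, the only maximizer of such a function would be $k^*$. Comparing $F(B,k^+)$ with $F(B,k^-)$ would then decide the word problem.

(iii) Here $\gamma\ge\min\{\alpha,1-\alpha\}^N$. Thus (2) gives $q_{k^*}\ge2/3$ for some integer $\tau=O(N^3)$. Multiply all strengths and biases by this integer and set the control parameter to 1. ∎

**Remark.** At bounded bandwidth, dynamic programming maximizes both the consensus and the pseudo consensus
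$$\sum_u\bigl(s_{uu}k(u)+\max\{0,h_k(u)\}\bigr)$$
in polynomial time. Stability is thus easy to decide for sequential and for fully parallel machines, and PSPACE-complete for every $\alpha$ in between. The error can also be large: for $M>5n+20$, the configuration $k^-$ is worse than leaving all units off.

Although correctness of an individual machine is hard to decide, it is easy to tell when the signs of the connections guarantee it.

**Definition 8** A *sign pattern* specifies which pairs of units are neighbours and which connections are inhibitory. A cycle is *frustrated* if it contains an odd number of inhibitory connections. A pattern is *safe* if every machine with that pattern and a unique optimal configuration is correct.

**Theorem 3** Under any partial parallelism, a sign pattern is safe if and only if it has no frustrated cycle.

**Proof**
*Sufficiency.* In the absence of frustrated cycles, units can be complemented so that all connections become excitatory [Harary, 1953]. Let $o$ be the unique optimal configuration. Let $Q$ be the chain that behaves like $P$, except that no unit may be turned off in a trial with $|U_s|\ge2$.

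Suppose that a transition of $Q$ from $k$ to $l$ turns on several units. Its probability is at most $\varepsilon^{c(k,l)}$. If the same units are turned on one at a time, the fields only increase, so the consensus never falls below $C_k-c(k,l)$. Single changes have probability of exact order $\varepsilon^{c(k,l)}$. Lemma 3 therefore applies to $Q$, with $f=C$ on the hypercube. Hence the stationary distribution of $Q$ concentrates on $o$.

Run $P$ and $Q$ from the same configuration, using the same sets $U_s$ and the same uniform random variables. A generated unit takes state 1 when its variable is below $1/(1+e^{-\tau h_k(u)})$, and state 0 otherwise, subject to the restriction in $Q$. Since the fields are increasing in $k$, the state of $P$ stays coordinatewise below that of $Q$. Therefore $q(\{k:k\le o\})\to1$. Complementing all units gives $q(\{k:k\ge o\})\to1$, and so $q_o\to1$.

*Necessity.* Take a shortest frustrated cycle. It has no chord. After complementing units, we may write it as $x,z_1,\dots,z_r,y$ with $r\geq1$, where only the connection between $x$ and $y$ is inhibitory.

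Give that connection strength $-4$, and the other connections of the cycle strength 6. Give $x,y,z_r$ the biases $1,0,-10$, and the remaining $z_i$ the bias $-6$. All other connections receive strength $\pm1$, and all other units bias $-N-2$.

Let $l$ be the configuration in which exactly the cycle is on. Every unit has cost at least 2 in $l$. Also $C_l=-1$, so $l$ is not optimal.

We show that $l$ can be reached from any configuration at cost at most 1. First turn off all units outside the cycle. This and all steps below have cost 0, except where stated.

1. Suppose $x$ is on. Turn on $z_1,\dots,z_{r-1}$ in order. If $y$ or $z_r$ is on, turn on the other to reach $l$. Otherwise turn off $z_{r-1},\dots,z_1$, and then turn off $x$ at cost 1. All units are now off.
2. Suppose $x$ is off. If $z_1$ is on or $y$ is off, turn on $x$ and apply step 1. Otherwise turn off $z_2,\dots,z_r,y$ in order. All units are now off.
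3. When all units have been turned off, turn on $x$ and $y$ simultaneously, and then $z_1,\dots,z_r$ in order.

By Lemma 1(iii), $q_l\to1$. A sufficiently small perturbation of the biases makes the optimum unique. It leaves $l$ non-optimal, and it keeps the costs of these routes below the cost of every unit in $l$. The pattern is therefore not safe. ∎

Theorem 3 covers all trees, and ferromagnets on arbitrary graphs with arbitrary biases; compare the lattice results of Ferrari, Frigessi & Schonmann [1993]. Uniqueness of the optimum cannot be dropped. For two units with zero bias and an inhibitory connection, the configuration with both units on is stable but not optimal.

### 5.1 Applications

Zwietering & Aarts [1989] estimate their critical fraction for two machines and obtain comparable values. We show that the two machines behave very differently in the limit.

The *independent set machine* of a graph has bias 1 at each vertex and strength $-2$ on each edge. More generally, we allow arbitrary positive biases, regarded as vertex weights, with $s_{uv}\le-(s_{uu}+s_{vv})$ on each edge.

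**Theorem 4** Under any partial parallelism, the stable configurations of an independent set machine are exactly the independent sets of maximum weight.

**Proof**
Take cores with respect to $V=U$. The condition on the strengths implies the hypothesis of Lemma 2. Let $\mu(I)$ be the stationary probability that the core equals $I$, and put
$$Q_{II'}=\frac1{\mu(I)}\sum_{k:\,I(k)=I}\ \sum_{l:\,I(l)=I'}q_kP_{kl}.$$
This is a transition matrix on the independent sets, with stationary distribution $\mu$.

Call two independent sets adjacent if they differ in one vertex, and let $f(I)=\|I\|$. Then $f(I,I')\ge\|I\cap I'\|$. Hence (1) and Lemma 2 give the upper bound required in Lemma 3.

For the lower bound, let $k$ have core $I$. The other units that are on form components with at least two units each. In each component, turn off leaves of a spanning tree one at a time until two units remain, and then turn these off together. This route has cost 0. By Lemma 1(i), the configuration in which exactly $I$ is on has probability at least a constant times $\mu(I)$. From that configuration, removing a vertex $v$ costs $s_{vv}$, and adding a vertex with no neighbour in $I$ costs 0. This gives the exact order for adjacent sets.

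By Lemma 3, $\mu(I)$ stays bounded away from 0 if $I$ has maximum weight, and tends to 0 otherwise. A set of maximum weight is maximal, so it is the only configuration with that core. ∎

For the unweighted machine, the extended consensus function predicts failure once $\alpha$ exceeds twice the relative size of a largest independent set. Theorem 4 shows that no such threshold exists below $\alpha=1$. The poor convergence reported above $\alpha=2/3$ must, for this machine, be an effect of finite running time or finite $\tau$.

The *max cut machine* of a graph with positive edge weights $\omega_{uv}$ has $s_{uv}=-2\omega_{uv}$ and $s_{uu}=\sum_v\omega_{uv}$. Its consensus is the weight of the cut.

**Theorem 5** For every fixed $0<\alpha<1$, it is PSPACE-complete to decide whether a max cut machine applying $\alpha$-parallelism is correct. This holds even for integer weights of size $O(N)$.

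**Proof**
Membership follows from Theorem 2. For hardness, take the machine of Theorem 1 with $M=20$, complement $x$ and $y$, and double all strengths and biases. Call the result $B$. By (4), all its connections are inhibitory. Put
$$\omega_{uv}=-\tfrac12s_{uv},\qquad \eta_u=s_{uu}-\sum_{v\ne u}\omega_{uv},\qquad \Lambda=\max_{k,l}c(k,l).$$

Add two vertices $t_0$ and $t_1$. Join $u$ to $t_0$ with weight $\eta_u$ if $\eta_u>0$, and to $t_1$ with weight $-\eta_u$ if $\eta_u<0$. Join $t_0$ to $t_1$ with weight $1+\Lambda+\sum_u|\eta_u|=O(N)$. Consider the max cut machine of this graph.

When $t_0$ is off and $t_1$ is on, the original units have the same fields as in $B$. The cuts separating $t_0$ from $t_1$ can thus be identified with the configurations of $B$, and their weight is the consensus of $B$ plus a constant.

In such a cut, $t_0$ and $t_1$ each have cost at least $\Lambda+1$. In any other cut, changing $t_0$ strictly increases the weight. The other cuts are therefore not optimal, and by Lemma 1(ii) and (1) they have probability $O(\varepsilon)$.

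The chain commutes with reversing all states, so it induces a chain on cuts. Observe this chain on the cuts separating $t_0$ from $t_1$. Its off-diagonal entries are
$$P_{kl}+O(\varepsilon^{\Lambda+1})=P_{kl}\bigl(1+O(\varepsilon)\bigr),$$
where $P$ is the transition matrix of $B$. By Property 1(ii),(iii), the stable cuts correspond to the stable configurations of $B$. The max cut machine is thus correct if and only if the instance of the word problem is positive. ∎

## 6 Conclusions

Unless P = PSPACE, no efficiently computable function can play the part intended for the extended consensus function. A single simultaneous update can make the equilibrium depend on which configurations are reachable from one another at low cost. The equilibria of sequential and fully parallel machines have no such dependence. The effect is present for every rate of parallelism strictly between 0 and 1, and already for polynomially large values of the control parameter.

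Guarantees for parallel machines therefore have to come from their structure. We have given two: the absence of frustrated cycles, which is the exact condition on the sign pattern, and the form of the independent set machine.

Our results concern stationary distributions and give no bounds on the time needed to reach them. We also leave open the complexity of approximating the stationary distribution when both the strengths and the control parameter are bounded by a constant.
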